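# A short proof of the one-objective theorem in inverse multi-objective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse multi-objective linear programming asks for the smallest change of the criteria matrix that makes a given feasible point weakly efficient. Suppose that the change is unrestricted and is measured by the sum of the $\ell_p$-norms of its rows, $1\le p\le\infty$. Naghavi, Foroughi and Zarepisheh proved that changing one objective is then optimal, so that one convex problem per objective suffices, and they gave a lower bound for the optimal value. We prove these results directly from the definition of weak efficiency. Each objective supplies a feasible direction, and an average of these directions shows that no cheaper change works. The proof needs no weighted-sum theorem, no bilinear model and no prior knowledge that an optimal solution exists.

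**Keywords** Multi-objective linear programming · Inverse optimization · Weak efficiency · Descent direction

## 1 Introduction

In multi-objective linear programming (MOLP), several linear functions are minimized over a polyhedron. A feasible point is weakly efficient when no feasible point is strictly better in every objective.

Inverse optimization starts from a solution and seeks data for which it is optimal. Burton and Toint [3] considered this question for shortest paths, and Zhang and Liu [15] and Ahuja and Orlin [1] treated linear programs; see [6] for a survey. With several objectives, one may infer weights for a fixed criteria matrix [4,5] or change the matrix itself. Roland et al. [14] and Perini et al. [12] took the second route for discrete problems.

Naghavi, Foroughi and Zarepisheh [9] took it for MOLP. Although their inverse problem is non-convex, they showed that, for the sum of the row norms, some optimal solution changes only one objective. Their proof, the only earlier one known to us, has the following steps. The weighted-sum theorem and the optimality conditions of linear programming give a bilinear model. An optimal solution of that model is chosen, and all its changes are transferred to the row of largest weight. Three calculations then verify feasibility, optimality and the lower bound. Finally, a change of variables makes the one-row problems convex.

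The proof given here starts from the convex problems. Separating a ball from a cone gives, for each objective, a feasible direction that improves it and worsens no other. If the matrix is changed too little, an average of these directions improves all the new objectives. This yields one linear inequality, from which the existence of an optimal solution, the one-objective property and the exactness of the convex problems all follow.

The convex problems, and the rescaling that shows their solutions to be feasible, come from [9]. The separation lemma is classical minimum-norm duality [8], and averaging solutions is a familiar way to make several linear inequalities strict at once. A related theme is the rank-one reduction of Peña [10,11] and Lewis [7] for the distance to ill-posedness of conic systems, whose results we do not use. Our contribution is the averaging proof and inequality (5) below.

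Section 2 fixes notation, and Sect. 3 proves the separation lemma. Section 4 proves the theorem and illustrates it. Section 5 concludes.

## 2 Preliminaries

Let $S=\{x\in\mathbb R^n\mid Ax\ge b\}$ and fix $\hat x\in S$. The rows of $A$ are denoted by $a_r$, and those of the criteria matrix $C\in\mathbb R^{k\times n}$ by $c_1,\dots,c_k$. Vector inequalities are read componentwise. We write $\hat x\in S_{we}(C)$, and call $\hat x$ weakly efficient, if no $x\in S$ satisfies $Cx<C\hat x$. Put

$$
I(\hat x)=\{r\mid a_r\hat x=b_r\},\qquad \hat K=cone\{a_r\mid r\in I(\hat x)\},\qquad W=\Big\{w\in\mathbb R^k \;\Big|\; w\ge0,\ \sum_i w_i=1\Big\}.
$$

Here $cone$ denotes the set of non-negative combinations, with $cone\,\emptyset=\{0\}$. The convex hull of the rows of $C$ is $conv(C)=\{wC\mid w\in W\}$.

Fix $1\le p\le\infty$ and let $1/p+1/q=1$. For non-empty sets, $d(X,Y)=\inf\{\|x-y\|_p\mid x\in X,\ y\in Y\}$. We use three textbook facts.

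- Hölder's inequality $vu\le\|v\|_p\|u\|_q$ holds and is sharp: $\sup\{vu\mid \|v\|_p<1\}=\|u\|_q$.
- For disjoint non-empty convex sets $X,Y\subseteq\mathbb R^n$, there is $u\ne0$ with $xu\le yu$ for all $x\in X$ and $y\in Y$ [2, Sect. 2.5.1].
- A finitely generated cone is closed [13, Theorem 19.1]. It therefore contains a nearest point to any given vector.

The definition of weak efficiency gives two implications, valid for every $\hat C\in\mathbb R^{k\times n}$:

$$
w\hat C\in\hat K\ \text{ for some } w\in W\quad\Longrightarrow\quad \hat x\in S_{we}(\hat C), \tag{1}
$$

$$
\hat Cu<0\ \text{ and }\ a_ru\ge0\ \text{ for all } r\in I(\hat x)\quad\Longrightarrow\quad \hat x\notin S_{we}(\hat C). \tag{2}
$$

In (1), every $x\in S$ has $a_r(x-\hat x)\ge0$ for $r\in I(\hat x)$. Hence $w\hat C(x-\hat x)\ge0$, which excludes $\hat Cx<\hat C\hat x$. In (2), for small $t>0$ the point $\hat x+tu$ lies in $S$ and improves every objective. We do not need the converse of either implication.

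## 3 Inverse single-objective linear programming

For one objective $c$, a lower bound on the necessary change comes from a descent direction that survives all smaller changes. The following classical lemma supplies this direction.

**Lemma 1** *Let $K$ be a convex cone containing $0$, and let $\rho=d(c,K)>0$. Then there is a vector $u$ with*

$$
\|u\|_q=1,\qquad cu\le-\rho,\qquad yu\ge0\ \text{ for all } y\in K.
$$

*Proof* Separate the open $\ell_p$-ball with center $c$ and radius $\rho$ from $K$ by a vector $u$, scaled so that $\|u\|_q=1$. Taking the supremum over the ball gives $cu+\rho\le yu$ for all $y\in K$. The choice $y=0$ gives $cu\le-\rho$. Replacing $y$ by $ty$ and letting $t\to\infty$ gives $yu\ge0$. $\square$

For $K=\hat K$, any $\hat c$ with $\|c-\hat c\|_p<\rho$ still has $\hat cu<0$, so $\hat x$ is not optimal for $\hat c$ by (2). The next section applies this reasoning to an average of $k$ directions.

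## 4 Inverse multi-objective linear programming

### 4.1 Problem formulation and characteristics

The inverse problem of [9] is

$$
\rho^*=\inf\Big\{\|C-\hat C\|=\sum_{i=1}^k\|c_i-\hat c_i\|_p \;\Big|\; \hat C\in\mathbb R^{k\times n},\ \hat x\in S_{we}(\hat C)\Big\}. \tag{IMOLP}
$$

We call $\hat C$ *feasible* if $\hat x\in S_{we}(\hat C)$. For $j=1,\dots,k$, the associated convex problem is

$$
\rho_j=\min\{\|c_j-y\|_p\mid y\in K_j\},\qquad K_j=cone\big(\{a_r\mid r\in I(\hat x)\}\cup\{-c_i\mid i\ne j\}\big). \tag{Q$_j$}
$$

Let $y_j$ be any optimal solution of $(\mathrm Q_j)$, and let $C^j$ be $C$ with row $j$ replaced by $y_j$. Thus $\|C-C^j\|=\rho_j$.

Put $d^*=d(conv(C),\hat K)$. If $d^*=0$, the compact set $conv(C)$ meets the closed set $\hat K$, so $C$ is feasible by (1) and nothing has to be changed. The theorem treats the remaining case. Parts (i) and (ii) are Theorem 2 of [9], and part (iii) is the convex reduction in Theorem 3 of [9].

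**Theorem 1** *Suppose that $d^*>0$, and let $s$ be an index with $\rho_s=\min_j\rho_j$. Then:*

(i) *The matrix $C^s$, which differs from $C$ in one row only, is an optimal solution of* (IMOLP). *In particular, $\rho^*=\min_j\rho_j$.*

(ii) *$\rho^*\ge d^*$.*

(iii) *For every $j$, the matrix $C^j$ is optimal among the feasible matrices that agree with $C$ outside row $j$.*

*Proof* Since $y_j\in K_j$, we have $y_j+\sum_{i\ne j}\lambda_ic_i\in\hat K$ for some $\lambda_i\ge0$. Dividing by $1+\sum_{i\ne j}\lambda_i$ gives $w\in W$ with $wC^j\in\hat K$. So $C^j$ is feasible by (1), and

$$
0<d^*\le\|wC-wC^j\|_p=w_j\rho_j\le\rho_j. \tag{3}
$$

Lemma 1, applied to $c_j$ and $K_j$, now gives a vector $u_j$ with

$$
\|u_j\|_q=1,\qquad c_ju_j\le-\rho_j,\qquad c_iu_j\le0\ \ (i\ne j),\qquad a_ru_j\ge0\ \ (r\in I(\hat x)). \tag{4}
$$

Let $\hat C$ be feasible and put $\delta_i=\|c_i-\hat c_i\|_p$. We claim that

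$$
\sum_{i=1}^k\frac{\delta_i}{\rho_i}\ge1. \tag{5}
$$

Otherwise, choose numbers $\theta_i>\delta_i/\rho_i$ with sum $1$, and let $u=\sum_j\theta_ju_j$. By (4), we have $\|u\|_q\le1$ and $a_ru\ge0$ for $r\in I(\hat x)$. Moreover,

$$
\hat c_iu=c_iu+(\hat c_i-c_i)u\le-\theta_i\rho_i+\delta_i<0\qquad(i=1,\dots,k).
$$

By (2), this contradicts the feasibility of $\hat C$, so (5) holds.

Inequality (5) gives $\sum_i\delta_i\ge\rho_s=\|C-C^s\|$, which proves (i). Then (3) proves (ii). If only row $j$ is changed, (5) reads $\delta_j\ge\rho_j$, which proves (iii). $\square$

*Remark 1* In [9] the results are phrased for the bilinear model, whose constraint is $w\hat C\in\hat K$ with $w\in W$. The proof covers that model as it stands. Its feasible matrices are feasible for (IMOLP) by (1), and each $C^j$ was shown to satisfy its constraint.

It is also observed in [9] that the bilinear model with only row $j$ variable admits exactly the rows in $K_j$. Indeed, $d^*>0$ forces $w_j>0$, and one divides by $w_j$; the converse is the rescaling above. The proof of Theorem 1 does not need this equality of feasible sets.

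*Remark 2* For $k=1$, part (ii) implies that $\hat x$ cannot minimize $cx$ over $S$ unless $c\in\hat K$. This is the non-trivial half of Farkas' lemma. Every proof of Theorem 1 must therefore contain or quote an argument of that strength. In [9] it enters through the quoted optimality conditions and weighted-sum theorem. Here it enters only through the separation in Lemma 1.

Inequality (5) also gives information about all optimal solutions.

**Corollary 1** *If $d^*>0$, every optimal solution of* (IMOLP) *leaves unchanged each row $i$ with $\rho_i>\rho^*$.*

*Proof* An optimal solution has $\sum_i\delta_i/\rho^*=1$. Subtracting (5) gives $\sum_i\delta_i(1/\rho^*-1/\rho_i)\le0$. Every term is non-negative, so every term vanishes. $\square$

### 4.2 Algorithm and a numerical example

Theorem 1 justifies the algorithm of [9]. If $d^*=0$, keep $C$. Otherwise, solve $(\mathrm Q_1),\dots,(\mathrm Q_k)$ and return $C^s$. By part (ii), one may stop as soon as $\rho_j\le d^*+\epsilon$, since the cost of $C^j$ is then within $\epsilon$ of the optimum. The directions in (4) certify the exact answer, as the example of [9] illustrates.

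*Example 1* Let $p=2$. The active rows are $a_1=(-2,-1)$ and $a_2=(-3,-4)$. The objectives are $c_1=(-6,-1.5)$, $c_2=(-3,0.5)$ and $c_3=(2,1.5)$. Consider the following data.

| $j$ | $y_j$ | $u_j$ | $\rho_j$ |
|---|---|---|---|
| 1 | $\frac{27}{10}a_1$ | $(1,-2)^T/\sqrt5$ | $3/\sqrt5$ |
| 2 | $\frac{11}{10}a_1$ | $(1,-2)^T/\sqrt5$ | $4/\sqrt5$ |
| 3 | $-\frac{19}{51}c_1$ | $(1,-4)^T/\sqrt{17}$ | $4/\sqrt{17}$ |

Substitution shows that (4) holds and that $y_j\in K_j$ lies at the listed distance from $c_j$. No $y\in K_j$ is closer, because $\|y-c_j\|_2\ge(y-c_j)u_j\ge\rho_j$. Also $Cu_1<0$, so $C$ is not feasible and $d^*>0$.

By (5), every feasible matrix satisfies

$$
\frac{\sqrt5}{3}\,\delta_1+\frac{\sqrt5}{4}\,\delta_2+\frac{\sqrt{17}}{4}\,\delta_3\ge1 .
$$

Hence $\rho^*=4/\sqrt{17}$, attained by moving $c_3$ to $y_3=\left(\frac{38}{17},\frac{19}{34}\right)$, in agreement with [9]. By Corollary 1, no optimal solution changes $c_1$ or $c_2$. $\square$

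## 5 Conclusion

For unrestricted changes measured by the sum of the row norms, the one-objective theorem follows from a separation lemma and an average of $k$ directions. When $\hat x$ is not already weakly efficient, inequality (5) explains the result. Express the change of each objective as a fraction of the change it would need if it were modified alone. These fractions must add up to at least one, so dividing the change among several objectives never costs less than changing the cheapest one.
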